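# Optimal Nonlinear Spectroscopy of Periodic Fields with One Noisy Qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how long it takes to measure a polynomial observable of a periodic field with one noisy sensor qubit and an ideal quantum computer. The field has $N$ equally spaced frequencies, the observable has fixed order $L\ge2$, and the sensor dephases or depolarizes at a rate bounded away from zero. At fixed noise rate and fixed small relative error, the worst-case wall-clock time is $\widetilde\Theta(N^{1-1/\lfloor 3L/2\rfloor})$. We also find the optimal dependence on the noise rate and the precision. Consequently, the generalized Heisenberg limit $\sqrt N$, which survives noise for linear observables, is unattainable in wall-clock time at every higher order. Even the total power takes time $\widetilde\Theta(N^{2/3})$, although $\widetilde O(\sqrt N)$ suffices for a noiseless sensor and also for an observer who sees the noise-corrupted field directly. Under depolarizing noise, a polynomial advantage over protocols without quantum memory remains at every order.

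## I. Introduction

Sensing a single parameter with a dephasing qubit is governed by two limits. The Heisenberg limit bounds how fast the signal can move a quantum state. The standard quantum limit arises because dephasing is equivalent to white noise added to the signal. The optimal time is of the order of the larger of the two [4, 5].

Quantum computers have recently been shown to speed up the sensing of signals with many frequencies [1–3]. Kannan, Venkatesh and Cotler [1] pose the general task as estimating order-$L$ polynomials of the spectrum of an $N$-frequency field to relative error $1/z$. For linear observables, their quantum computational spectroscopy (QCS) takes time $\widetilde O(\sqrt N z+\gamma z^2)$ at noise rate $\gamma$. The first term is the generalized Heisenberg limit (GHL), and the second is the white-noise limit. So the two limits again give the full answer, and for broadband signals the GHL survives constant noise.

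Powers, correlations and higher-order spectra are nonlinear, and for them the optimal time was unknown. At fixed $\gamma$ and $z$, the bounds stated in Ref. [1] leave a gap between $N^{1/2}$ and $N^{1-2/(3L+3)}$.

We close this gap at every order, for wall-clock time, equally spaced frequencies and nonvanishing noise. The answer is a third limit, polynomially above both familiar ones. The table gives the exponent of $N$ at fixed $\gamma$ and fixed large $z$.

| | $L=2$ | $3$ | $4$ | $5$ | general |
|---|---|---|---|---|---|
| Generalized Heisenberg limit | 1/2 | 1/2 | 1/2 | 1/2 | $1/2$ |
| Observer of the noisy field | 1/2 | 2/3 | 3/4 | 4/5 | $1-1/L$ |
| Best upper bound implicit in [1] | 2/3 | 4/5 | 5/6 | 7/8 | $1-1/\lceil 3L/2\rceil$ |
| **Optimal time (Theorem 1)** | **2/3** | **3/4** | **5/6** | **6/7** | $1-1/\lfloor 3L/2\rfloor$ |

The third row follows from a variance estimate inside a proof in Ref. [1], where time means interrogation time. At even orders our upper bound has the same exponent. At odd orders it is polynomially smaller, because our protocol lets the stored signal interact with the live field.

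The main contribution is the lower bound, which allows arbitrary coherent control tailored to the observable. The closest earlier limits are those of Ng et al. [7] and Sui and Tsang [8] on noise spectroscopy. They concern second-order properties of Gaussian signals, and they assume that the covariance of the coupling operators does not depend on the signal. General adaptive control violates that assumption. The noise bounds of Refs. [4–6] do cover all adaptive strategies, but they reduce the sensor to an observer of the field in white noise, and so cannot exceed the second row of the table.

## II. The sensing problem

We use the setting of Ref. [1] with frequencies $\omega_j=j\Delta_\omega$, $j=1,\dots,N$. The field has period $P=2\pi/\Delta_\omega$ and equals $B(t)=A^Tf(t)$. Here $f(t)\in\mathbb R^{2N}$ lists the functions $\cos\omega_jt$ and $\sin\omega_jt$, and $\|A\|_2\le1$. Between control operations the sensor obeys

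$$
\dot\rho=-\frac i2B(t)[Z,\rho]+\frac\gamma4\sum_{\sigma}(\sigma\rho\sigma-\rho). \tag{1}
$$

The sum is over $\sigma\in\{X,Y,Z\}$ for depolarization and over $\sigma=Z$ for dephasing. A protocol may use an unlimited noiseless memory and instantaneous joint operations. Its cost is its total duration, the *wall-clock time*.

An order-$L$ observable is a form $F_K(A)=K[A,\dots,A]$, where $K$ is a real symmetric tensor. Its size is $\|K\|_\infty=\sup|K[x_1,\dots,x_L]|$, taken over unit vectors.

**Definition 1.** Let $z=\kappa/\epsilon$. The optimal time $T_L^*$ is the infimum of all $T$ with the following property. For every $K$ with $\|K\|_\infty\le\kappa$, some protocol of duration $T$ estimates $F_K(A)$ to error $\epsilon$, with probability at least $2/3$, for every $\|A\|_2\le1$. The protocol may depend on $K$.

Throughout, $L\ge2$, $\Delta_\omega>0$ and $\gamma_0>0$ are fixed, and the positive constants $c,C$ depend only on them. Tildes hide powers of $\log(2+Nz\gamma)$. We write

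$$
k=\lfloor L/2\rfloor,\qquad q=L+k=\lfloor 3L/2\rfloor .
$$

## III. The optimal time at every order

> **Theorem 1.** For either noise model, all $N\ge1$, all $\gamma\ge\gamma_0$ and all $z\ge C$, let
> $$
> T_L=\gamma z^2+\gamma N\Big(\frac{z^2}{N}\Big)^{1/L}+N\Big(\frac{\gamma^{L-k}z^2}{N}\Big)^{1/q}. \tag{2}
> $$
> Then the optimal wall-clock time satisfies
> $$
> \frac{c\,T_L}{(\log 2N)^{1/q}}\le T_L^*\le\widetilde O(T_L).
> $$

The upper bound is proved in Appendix B and the lower bound in Appendices C–E. The first two terms of (2) are enough for an observer who sees the field plus white noise. The third is the new limit. At fixed $\gamma$ it dominates throughout the broadband regime $z\le\sqrt N$.

### A. The protocol

The QCS transducer writes $A$ into the displacement of $2N$ oscillators. After time $T$, their rescaled annihilation operators read each amplitude with variance about $\gamma/T$, which is the sensor's own noise. The creation operators carry additional vacuum noise of about $N/T^2$.

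A Hermitian observable contains every product together with its adjoint. If all $L$ slots of $K$ are filled from memory, $\lceil L/2\rceil$ of them therefore pay for vacuum noise.

We fill only $L-1$ slots from memory. The resulting operator then sets the coupling between the sensor and a pointer qubit, so the live field supplies the last slot. The coupling is weak enough that the stored state survives. Now only $k$ slots pay for vacuum noise, and up to logarithms

$$
\frac1{z^2}\approx\frac1N\Big[\Big(1+\frac{\gamma N}T\Big)^{L-k}\Big(1+\frac{\gamma N}T+\frac{N^2}{T^2}\Big)^{k}-1\Big].
$$

Solving for $T$ gives (2).

### B. Origin of the limit

Regard the white noise as a quantum register. Whatever the protocol does, this register holds a Poisson number of excitations with mean $\gamma T/4$. When $\gamma T\ll N$, its modes are nearly empty.

An order-$L$ response of the protocol is the expectation of a product of $L$ quadratures of this register. We expand the product into ladder operators in time order, and stop as soon as $k$ annihilators or $k$ creators have appeared. The two cases are adjoints of each other, so only the first needs to be bounded. Each annihilator then reduces the squared response by a factor of order $\gamma T/N$.

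The unexpanded factors are controlled by causality. The expanded ones are controlled by an operator inequality that holds for a random tensor on every state, and hence against every protocol.

The argument adapts several known ideas: the freedom in choosing a purification [9], counting excitations in a purified oracle [10], and bosonic or Kikuchi matrices of random tensors [11, 12]. It passes from derivative bounds to indistinguishability by Gaussian interpolation, as in Refs. [13, 14]. Derivative bounds for other restricted quantum query models appear in Refs. [15, 16].

### C. Total power and advantage over conventional sensing

The new limit already appears for the simplest nonlinear observable. A *conventional* protocol keeps only classical information between single-qubit shots.

> **Theorem 2.** Fix $\gamma=\gamma_0$ and let $C\le z\le\sqrt N$.
>
> (a) For either noise model, the optimal wall-clock time to estimate $\|A\|_2^2$ to error $1/z$ is $\Omega((Nz)^{2/3})$ and $\widetilde O((Nz)^{2/3})$.
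>
> (b) Under depolarizing noise, every conventional protocol that estimates $A_1^{L-2}\|A\|_2^2$ to error $1/z$ needs wall-clock time $\Omega(Nz/\log 2N)$.

By part (b) and Theorem 1, quantum computation reduces the worst-case time in this regime by a factor $\widetilde\Omega(N^{1/q})$ at every order.

## IV. Outlook

For nonlinear observables, the cost of noise cannot be found by comparing a noiseless bound with a white-noise bound. It also depends on $\gamma T/N$, the number of dephasing events per mode.

Several cases remain open. Our lower bounds charge for waiting, so they do not bound the interrogation time of a protocol that idles for most of its duration. We do not treat vanishing noise or irregular frequency sets. Finally, our protocol assumes ideal gates, and we have not bounded their number.

---

# Appendices

Appendix A fixes the model and Appendix B gives the protocol. Appendix C bounds the response of an arbitrary protocol, and Appendix D derives the lower bounds. One random-matrix estimate is deferred to Appendix E.

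## Appendix A: Sensing model

Set $\kappa=1$, $d=2N$ and $\ell=L-1$. We repeatedly use

$$
\|f(t)\|_2^2=N,\qquad \int_0^Pf(t)f(t)^Tdt=\frac P2\,\mathbb 1. \tag{A1}
$$

By fixing all indices but one, any order-$j$ tensor $S$ on $\mathbb R^d$ is seen to satisfy

$$
\|S\|_F^2\le d^{\,j-1}\|S\|_\infty^2. \tag{A2}
$$

A *protocol* of duration $T$ has a separable memory Hilbert space, a pure initial state, finitely many joint unitaries at fixed times in $[0,T]$, and a final measurement. Randomness, intermediate measurements and feedback are included by purification. Our lower bounds do not depend on the number of operations, so they also hold for limits such as continuous control.

A *conventional protocol* is a finite sequence of shots on disjoint intervals in $[0,T]$. Each shot prepares a qubit, applies single-qubit control, and ends with a finite-outcome POVM. All choices, including the interval, may depend on earlier outcomes.

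Depolarization is dephasing together with $X$ and $Y$ pulses at Poisson-distributed times. A protocol can add such pulses itself, and conditioning on them turns a depolarizing protocol into a dephasing one. For general protocols we therefore prove upper bounds under depolarization and lower bounds under dephasing.

## Appendix B: The two-stage protocol

### 1. Transduction

We use the elementary transducer of Ref. [1], with its steps run back to back. Given a self-adjoint memory operator $\Theta$, one step does the following:

1. Prepare the sensor in $|0\rangle$ and apply $U=\exp[-\frac i2(\frac\pi2-\Theta)\otimes Y]$.
2. Sense for a short time.
3. Apply $U^\dagger$ and reset the sensor.

Conjugation by $U$ sends $Z$ to $\sin\Theta\otimes Z-\cos\Theta\otimes X$, sends $X$ to $\sin\Theta\otimes X+\cos\Theta\otimes Z$, and fixes $Y$. Tracing out the sensor and letting the step length tend to zero gives

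$$
\dot\rho=-\frac i2B(t)[\sin\Theta_t,\rho]+\frac\gamma4\big(e^{i\Theta_t}\rho e^{-i\Theta_t}+e^{-i\Theta_t}\rho e^{i\Theta_t}-2\rho\big). \tag{B1}
$$

Choosing $\Theta_t$ at random in each step averages the generator. The generators below are uniformly bounded and strongly continuous in $t$. Finitely many steps therefore reproduce (B1) to any accuracy, uniformly over $\|A\|_2\le1$.

Each stage lasts a time $\tau$ that is a multiple of $P$, so every stage sees the same field.

### 2. Storing all slots but one

**Lemma 1.** In time $\tau$ one can prepare $d$ oscillators within trace distance $1/(100L)$ of a state with a purification $\psi_1$ as follows. For a known rescaling $\hat A_\mu$ of the annihilation operators, the families

$$
\{(\hat A_\mu-A_\mu)\psi_1\}_\mu\quad\text{and}\quad\{(\hat A^\dagger_\mu-A_\mu)\psi_1\}_\mu
$$

are orthogonal to $\psi_1$ and have Gram matrices $\nu_0\mathbb 1$ and $\nu_1\mathbb 1$. With $b=O(\log(2+\tau))$,

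$$
\frac\gamma\tau\le\nu_0\le\frac{Cb^2\gamma}\tau,\qquad \frac N{\tau^2}\le\nu_1-\nu_0\le\frac{CbN}{\tau^2}.
$$

*Proof.* As in Ref. [1], truncate the series of $\arcsin(\sin u)$:

$$
\chi(u)=\sum_{m=0}^b\frac{\binom{2m}m\sin^{2m+1}u}{4^m(2m+1)}=\sum_{j=1}^{2b+1}c_j\sin ju .
$$

Then $s_0=\sum_j|c_j|$ lies in $[1,\pi/2]$, and $|\chi(u)-u|\le4^{-b}$ for $|u|\le1/2$.

Start in the vacuum, with position operators $\hat x$, and put $\vartheta_t=f(t)^T\hat x/\sqrt{Nb}$. In each step draw $j$ with probability $|c_j|/s_0$ and use $\Theta_t=\operatorname{sgn}(c_j)\,j\vartheta_t$. These operators all commute. So (B1) applies the unitary $\exp[-\frac i{2s_0}\int B\chi(\vartheta_t)dt]$, together with symmetric kicks $e^{\pm ij\vartheta_t}$ at total rate $\gamma/2$.

In the vacuum, $\vartheta_t$ is Gaussian with variance $1/(2b)$. Hence $\|(\chi(\vartheta_t)-\vartheta_t)|0\rangle\|\le Ce^{-cb}$. Since $\int|B|\,dt\le\tau$, replacing $\chi(\vartheta_t)$ by $\vartheta_t$ changes the state by at most $C\tau e^{-cb}$. We choose $b$ to make this at most $1/(100L)$.

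By (A1), the resulting state is a mixture of the coherent states $e^{-i\lambda(A+\xi)^T\hat x}|0\rangle$, where $\lambda=\tau/(4s_0\sqrt{Nb})$. The vector $\lambda\xi$ is the sum of the kicks. It has mean zero and covariance $\frac{\gamma\tau\,\mathbb Ej^2}{4Nb}\mathbb 1$.

The operator $\hat A_\mu=i\sqrt2\,a_\mu/\lambda$ has eigenvalue $A_\mu+\xi_\mu$ on these states, and $[\hat A_\mu,\hat A_{\mu'}^\dagger]=2\delta_{\mu\mu'}/\lambda^2$. Purifying $\xi$ gives the claim, with $\nu_0=4s_0^2\,\mathbb Ej^2\,\gamma/\tau$ and $\nu_1=\nu_0+2/\lambda^2$. ∎

Prepare $\ell$ such registers and let $\psi=\psi_1^{\otimes\ell}$. For $v\in\mathbb R^d$ define

$$
O(v)=K\big[v,\hat A^{(1)\dagger},\dots,\hat A^{(k)\dagger},\hat A^{(k+1)},\dots,\hat A^{(\ell)}\big],\qquad K_A=K[\,\cdot\,,A,\dots,A].
$$

Then $\|K_A\|_2\le1$ and $K_A\cdot A=F_K(A)$.

Write each operator as $A$ plus a fluctuation. Terms in which different sets of registers fluctuate are orthogonal. By (A2), a term in which a nonempty set $I$ fluctuates has squared norm at most $\|v\|^2d^{|I|-1}\prod_{i\in I}\nu^{(i)}$. Here $\nu^{(i)}$ is $\nu_1$ for a creator and $\nu_0$ for an annihilator. Summing over $I$ gives

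$$
\|(O(v)-K_A\cdot v)\psi\|^2\le\tfrac12V\|v\|^2,\qquad V=\frac2d\big[(1+d\nu_0)^{\ell-k}(1+d\nu_1)^k-1\big].
$$

The same bound holds for $O(v)^\dagger$, because it contains $\ell-k\le k$ creators.

Let $\Lambda(v)$ be $(O(v)+O(v)^\dagger)/2$, compressed to a large finite photon number. Every photon-number moment of $\psi$ is bounded uniformly over $\|A\|_2\le1$. A sufficiently large cutoff thus gives bounded Hermitian operators, linear in $v$, with

$$
\|(\Lambda(v)-K_A\cdot v)\psi\|^2\le V\|v\|^2. \tag{B2}
$$

### 3. Taking the last slot from the live field

Fix a gain $h>0$. Let $\Lambda_t=(4h/\tau)\Lambda(f(t))$, and let $S_t$ be $\Lambda_t$ with its spectrum clipped to $[-1,1]$. Prepare a pointer qubit in $|+\rangle$ and run the transducer for time $\tau$ with

$$
\Theta_t=\arcsin(S_t)\otimes|1\rangle\langle1| .
$$

**Lemma 2.** If the registers start in $\psi$, the final pointer state satisfies

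$$
\big|\langle X+iY\rangle-e^{-ihF_K(A)}\big|\le Ch\mathcal E,\qquad \mathcal E^2=V+\frac N{\tau^2}+\frac{\gamma(1+dV)}\tau .
$$

*Proof.* We may assume $h\mathcal E\le1/4$, since the left side is at most 2. The off-diagonal pointer block of (B1) gives $\langle X+iY\rangle=\langle\psi|\varphi_\tau\rangle$, where $\varphi_0=\psi$ and

$$
\dot\varphi=-\tfrac i2BS_t\varphi-\tfrac\gamma2D_t\varphi,\qquad D_t=1-\sqrt{1-S_t^2}.
$$

We have $S_t^2/2\preceq D_t\preceq S_t^2$, so $\frac d{dt}\|\varphi\|^2\le-\frac\gamma2\|S_t\varphi\|^2$. Put $\eta^2=h^2(1+dV)/\tau$. This inequality, (A1) and (B2) give

$$
\int_0^\tau\|S_t\varphi\|^2\le\frac2\gamma,\qquad
\int_0^\tau|B|\,\|S_t\varphi\|\le\sqrt{\frac\tau\gamma},\qquad
\int_0^\tau\|\Lambda_t\psi\|^2\le16\eta^2. \tag{B3}
$$

Let $\omega=hF_K(A)/\tau$. By (A1), the period average of $\frac12B\Lambda_t$ is $\bar H=(h/\tau)\Lambda(A)$. Differentiating $e^{i\omega t}\langle\psi|\varphi_t\rangle$ shows that $e^{i\omega\tau}\langle\psi|\varphi_\tau\rangle-1$ equals

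$$
-\int_0^\tau e^{i\omega t}\Big\langle\psi\Big|\,i(\bar H-\omega)+\tfrac\gamma2D_t+\tfrac i2B(S_t-\Lambda_t)+i\big(\tfrac12B\Lambda_t-\bar H\big)\Big|\varphi_t\Big\rangle dt .
$$

We bound the four terms in turn.

*Averaged Hamiltonian.* By (B2), the first term is at most $h\sqrt V$.

*Dissipation.* The second is at most $\frac\gamma2\int\|\Lambda_t\psi\|\|S_t\varphi\|\le3\sqrt\gamma\,\eta$.

*Clipping.* The number $m_t=(4h/\tau)K_A\cdot f(t)$ lies in $[-1,1]$. Hence $|\operatorname{clip}(x)-x|\le|x-m_t|\,|\operatorname{clip}(x)|$ for every real $x$. The third term is therefore at most

$$
\tfrac12\int|B|\,\|(\Lambda_t-m_t)\psi\|\,\|S_t\varphi\|\le\frac{2h\sqrt{NV}}\tau\sqrt{\frac\tau\gamma}\le\frac{2\eta}{\sqrt\gamma}.
$$

*Oscillation.* The vector $\Xi_t=\int_0^t(\frac12B\Lambda_s-\bar H)\psi\,ds$ is periodic and vanishes at $0$ and $\tau$. Also $\|\Xi_t\|\le\int_0^P|B|\|\Lambda_s\psi\|ds\le3P\eta/\sqrt\tau$. Integrate by parts, and use $\|\dot\varphi\|\le\frac12(|B|+\gamma)\|S_t\varphi\|$ with (B3). The fourth term is then at most

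$$
\frac{3P\eta}{\sqrt\tau}\Big(h+\sqrt{\tau/\gamma}+\sqrt{\gamma\tau}\Big)\le3P\eta\big(\eta+\gamma^{-1/2}+\gamma^{1/2}\big).
$$

Since $\sqrt\gamma\,\eta\le h\mathcal E\le1/4$ and $\gamma\ge\gamma_0$, all four terms are $O(h\mathcal E)$. ∎

### 4. Complete algorithm

**Algorithm.** Let $J=\lceil\log_2z\rceil$.

1. For each gain $h=2^j$, $j=0,\dots,J$, perform $C\log(J+2)$ runs. Each run prepares $\ell$ fresh registers and then applies Lemma 2.
2. Measure the pointer in the $X$ basis in half of the runs, and in the $Y$ basis in the rest. Use the means to estimate $2^jF_K(A)$ modulo $2\pi$.
3. Unwrap the phases [17]: take the principal value at $j=0$, and afterwards the branch nearest to twice the previous estimate.
4. Return the last estimate divided by $2^J$.

*Proof of the upper bound in Theorem 1.* Suppose that $\mathcal E\le c\epsilon$. By Lemmas 1 and 2 and Hoeffding's inequality, with probability at least $2/3$ every empirical value of $X+iY$ is within $1/5$ of $e^{-ihF_K(A)}$. Every phase error is then below $1/4$. By induction each branch is correct, and the final error is at most $2^{-J}/4\le\epsilon$. The duration is $\widetilde O(\tau)$.

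It remains to choose $\tau$. Put $x=\gamma N/\tau$ and $y=N^2/\tau^2\le x^2/\gamma_0^2$. Since $k\ge1$, Lemma 1 gives

$$
\mathcal E^2\le\frac{Cb^{2L}}N\big[(1+x)^{L-k}(1+x+y)^k-1\big]\le\frac{Cb^{2L}}N\big(x+x^L+x^{L-k}y^k\big).
$$

The last step follows by treating $x\le1$ and $x\ge1$ separately. For $\tau\ge T_L$, each of the three terms in parentheses is at most $N\epsilon^2T_L/\tau$. So $\tau=O(T_L\log^{2L}(2+T_L))$ suffices. ∎

## Appendix C: The response of an arbitrary protocol

### 1. The noise as a quantum register

Fix a dephasing protocol of duration $T=RP$, with $R$ a positive integer, and an accepting effect $0\preceq\Pi\preceq\mathbb 1$. Let $p(A)$ be its acceptance probability, which is defined for all $A\in\mathbb R^d$.

Dephasing is the average of the unitary evolution in which $B\,dt$ is replaced by $B\,dt+\sqrt\gamma\,dW$, for a Brownian motion $W$. At fixed $A$, the final state is thus a random unit vector

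$$
\Psi=U_R\cdots U_1\psi_0,
$$

where the unitary $U_r$ depends only on the noise in period $r$. We have $p(A)=\mathbb E\,\mathsf Q$, where $\mathsf Q\in[0,1]$ is the acceptance probability given the noise.

We regard $\Psi$ as an element of $L^2(\Omega;\mathcal H)$, where $\Omega$ is the noise space and $\mathcal H$ is the space of the sensor and memory. We may add independent Gaussian variables to any period.

On this space, multiplication by a standard Gaussian variable equals $a+a^\dagger$, where $a$ is the derivative along that variable [18]. Independent variables give commuting modes, and all these operators commute with $\Pi$. The total number operator equals $j$ on the $j$th Wiener chaos.

**Lemma 3.**

(a) Let $u_r=\sqrt{2/P}\int_{(r-1)P}^{rP}f\,dW$, which are independent standard Gaussian vectors, and let $M=\sqrt{P/(2\gamma)}\sum_ru_r$. With colons denoting Wick products,

$$
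\nabla^jp(A)=\mathbb E\big[\mathsf Q:\!M^{\otimes j}\!:\big],\qquad\|\nabla^jp(A)\|_F\le\sqrt{j!}\,\Big(\frac T{2\gamma}\Big)^{j/2}. \tag{C1}
$$

(b) In the state $\Psi$, the total number operator is Poisson distributed with mean $\gamma T/4$.

(c) Let $v_{r,\alpha}$ be independent standard Gaussian variables belonging to period $r$. For $\mu=(\mu_1,\dots,\mu_j)$, let $H^r_\mu$ be a polynomial in ladder operators of periods before $r$. Then

$$
\Big\|\sum_{r_1<\dots<r_j}\sum_\mu v_{r_1,\mu_1}\cdots v_{r_j,\mu_j}H^{r_1}_\mu\Psi\Big\|^2=\sum_{r_1<\dots<r_j}\sum_\mu\|H^{r_1}_\mu\Psi\|^2 .
$$

*Proof.* (a) The Cameron–Martin formula gives $p(A+v)=\mathbb E[\mathsf Q\exp(v\cdot M-\frac12\mathbb E(v\cdot M)^2)]$. Differentiate at $v=0$. The norm bound follows from Cauchy–Schwarz, since $M$ has covariance $\frac T{2\gamma}\mathbb 1$.

(b) Between control operations,

$$
d\Psi=-\Big(\tfrac i2BZ+\tfrac\gamma8\Big)\Psi\,dt-\tfrac i2\sqrt\gamma\,Z\Psi\,dW .
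$$

Iterate this Itô equation. The kernel of the $j$-fold integral over $t_1<\dots<t_j$ is $e^{-\gamma T/8}(-i\sqrt\gamma/2)^j$ times a product of unitaries applied to $\psi_0$. That integral therefore has squared norm $e^{-\gamma T/4}(\gamma T/4)^j/j!$. In particular, $\Psi$ lies in the domain of every polynomial in ladder operators.

(c) Multiply pointwise by $(U_R\cdots U_1)^\dagger$, which preserves norms. Since $H^r_\mu$ commutes with $U_r,\dots,U_R$, the vector $H^r_\mu\Psi$ becomes

$$
(U_{r-1}\cdots U_1)^\dagger H_\mu^r\,U_{r-1}\cdots U_1\psi_0 .
$$

This depends only on periods before $r$.

Take two different terms of the sum, and let $i$ be the last position at which $(r_i,\mu_i)\ne(r'_i,\mu'_i)$, say with $r_i\ge r_i'$. In their inner product, the common later factors integrate to one. The factor $v_{r_i,\mu_i}$ has mean zero and is independent of everything that remains. So the terms are orthogonal. ∎

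### 2. Regular tensors

A *pattern* is a word $w=w_1\cdots w_m$ in the letters $a,a^\dagger$ that ends in its $k$th letter $a$ and contains fewer than $k$ letters $a^\dagger$. Its length satisfies $m\le2k-1\le L-1$.

Let $G$ be a real order-$L$ tensor on $\mathbb R^n$. Consider modes $a_{i,r,\alpha}$ with $i\le L$, $r\le R$ and $\alpha\le n$, and let $\hat n$ be their number operator. For a pattern $w$, a period $r\le R$ and $\mu\in[n]^{L-m}$, put

$$
H_\mu^{w,r}=\sum_{\alpha\in[n]^m}G_{\alpha\mu}E_\alpha,\qquad E_\alpha=\sum_{r_1<\dots<r_m<r}\ \prod_{i=1}^m(w_i)_{i,r_i,\alpha_i}. \tag{C2}
$$

**Definition 2.** The tensor $G$ is *regular* if the following hold, with a constant $C_0$ that depends only on $L$.

- **(G1)** $\|G\|_\infty\le C_0\sqrt n$, and $n^L/2\le\|G\|_F^2\le2n^L$.
- **(G2)** Every flattening of $G$ into an $n^j\times n^{L-j}$ matrix has operator norm at most $3n^{\max(j,L-j)/2}$.
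- **(G3)** For all $R$, $r$ and $w$, and for every ordering of the slots of $G$,
$$
\sum_\mu (H_\mu^{w,r})^\dagger H^{w,r}_\mu\preceq C_0R^m\log(2nR)\,\hat n^k(n+\hat n)^{L-k}.
$$

**Lemma 4.** A tensor with independent standard Gaussian entries is regular with probability tending to one as $n\to\infty$.

The proof is in Appendix E. Regularity is a property of $G$ alone, so it holds against protocols designed with knowledge of $G$.

### 3. The response bound

> **Proposition 5.** Let $G$ be regular, $n\ge2$ and $\gamma\ge\gamma_0$. For every protocol of duration $T=RP$, every $A\in\mathbb R^d$ and all linear maps $J_i:\mathbb R^n\to\mathbb R^d$,
> $$
> \big|\langle(J_1\otimes\cdots\otimes J_L)G,\nabla^Lp(A)\rangle\big|\le C\Big(\frac{nT}\gamma\Big)^{L/2}\big(\delta+R^{-1/2}\big)\prod_i\|J_i\|,
> $$
> where $\delta=\min\{1,\sqrt{\log2n}\,(\gamma T/n)^{k/2}\}$.

*Proof.* We may assume $\|J_i\|\le1$. If $\delta=1$, the claim follows from (C1) and (G1). Otherwise $\gamma T\le n$, and so $\log(2nR)\le C\log 2n$.

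*Step 1: independent slots.* Stack the matrices $J_i^T/\sqrt L$ into a contraction $\mathcal J:\mathbb R^d\to\mathbb R^{Ln}$. Add an independent standard Gaussian vector $\zeta_r$ to period $r$, and set

$$
v_r=\mathcal Ju_r+(\mathbb 1-\mathcal J\mathcal J^T)^{1/2}\zeta_r .
$$

Then $v_r$ is standard Gaussian, with blocks $v_{1,r},\dots,v_{L,r}\in\mathbb R^n$. Define

$$
\mathcal S=\sum_{r_1,\dots,r_L}G[v_{1,r_1},\dots,v_{L,r_L}].
$$

Each monomial is a product of independent variables, so it equals its Wick product. Conditioning a Wick product on $W$ replaces each factor by its conditional mean [18]. By (C1), the inner product in the proposition therefore equals

$$
\Big(\frac{LP}{2\gamma}\Big)^{L/2}\,\mathbb E[\mathsf Q\mathcal S]. \tag{C3}
$$

*Step 2: coinciding periods.* The summands of $\mathcal S$ are orthogonal, each with second moment $\|G\|_F^2$. At most $L^2R^{L-1}$ of them have a repeated period. These contribute at most $C(nR)^{L/2}R^{-1/2}$ to $|\mathbb E[\mathsf Q\mathcal S]|$.

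The other summands fall into $L!$ classes according to the order of their periods. After relabeling the slots, it suffices to treat the sum $\mathcal S_<$ over $r_1<\dots<r_L$.

*Step 3: stopped expansion.* Substitute $v=a+a^\dagger$ in slots $1,2,\dots$ in turn, and stop when either letter has occurred $k$ times. The stopped words are exactly the patterns and the patterns with their letters exchanged. Operators in different slots commute and $G$ is real. Hence

$$
\mathcal S_<=\sum_w(\mathcal R_w+\mathcal R_w^\dagger),\qquad
\mathcal R_w=\sum_{r_{m+1}<\dots<r_L}\sum_\mu\Big(\prod_{i>m}v_{i,r_i,\mu_i}\Big)H_\mu^{w,r_{m+1}} .
$$

Since $\Pi$ commutes with $\mathcal R_w$,

$$
|\mathbb E[\mathsf Q\mathcal S_<]|=\Big|2\operatorname{Re}\sum_w\langle\Pi\Psi,\mathcal R_w\Psi\rangle\Big|\le2\sum_w\|\mathcal R_w\Psi\| .
$$

*Step 4: counting excitations.* Lemma 3(c) and (G3) give

$$
\|\mathcal R_w\Psi\|^2\le C_0R^L\log(2nR)\,\big\langle\Psi,\hat n^k(n+\hat n)^{L-k}\Psi\big\rangle .
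$$

The operator $\hat n$ commutes with the total number operator and is bounded by it. Since $\gamma_0P\le\gamma T\le n$, Lemma 3(b) bounds the expectation by $C(\gamma T)^kn^{L-k}$. So $\|\mathcal R_w\Psi\|\le C(nR)^{L/2}\delta$. Substituting into (C3) completes the proof. ∎

## Appendix D: Lower bounds

We round $T$ up to a multiple of $P$. All the bounds below exceed $2P$ once $z\ge C$, so rounding costs at most a factor of two.

### 1. High precision

Take $F_K(A)=A_1^L$. Its values at $e_1/2$ and $(1/2+2^{L+1}\epsilon)e_1$ differ by more than $2\epsilon$. Thresholding a successful estimate gives acceptance probabilities that differ by at least $1/3$. By (C1) with $j=1$,

$$
T\ge c\gamma z^2. \tag{D1}
$$

If $z\ge\sqrt N$, then $T_L\le C\gamma z^2$, so Theorem 1 holds in this case.

### 2. Standard precision

Assume now that $C\le z\le\sqrt N$, so that $N$ is large. Let $n=\lfloor d/L\rfloor$ and fix a regular tensor $G$. Split the first $Ln$ coordinates of $A$ into blocks $A^{(i)}\in\mathbb R^n$, and take

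$$
F_K(A)=\frac{G[A^{(1)},\dots,A^{(L)}]}{C_0\sqrt n}.
$$

By (G1), the symmetric tensor of this form has $\|K\|_\infty\le1$.

**The hard signals.** Let $y_1,\dots,y_\ell,\zeta$ be independent standard Gaussian vectors in $\mathbb R^n$. Define

$$
g(y)=n^{-\ell/2}G[y_1,\dots,y_\ell,\cdot\,],\qquad\Sigma=\mathbb E\,gg^T .
$$

Then $\Sigma$ is $n^{-\ell}$ times the Gram matrix of the rows of the $n\times n^\ell$ flattening of $G$. So $\Sigma\preceq9\cdot\mathbb 1$ and $n/2\le\operatorname{tr}\Sigma\le2n$. For $0\le\phi\le1/4$, let

$$
x=(y_1,\dots,y_\ell,x_L),\qquad x_L=\phi\,g(y)+(\mathbb 1-\phi^2\Sigma)^{1/2}\zeta .
$$

The signal is $A=\beta x$, padded with zeros, where $\beta=(100Ln)^{-1/2}$. It is drawn once and stays fixed during the experiment. We write $\mathbb E_\phi$ for the expectation over this signal.

For a nonempty set $I\subseteq[\ell]$, let $\partial_Ig$ be the mixed derivative in the blocks $y_i$, $i\in I$. We view it as an $n\times n^{|I|}$ matrix. Put $\Upsilon=\max\{1,\max_i\|y_i\|/\sqrt n\}$, all of whose moments are bounded uniformly in $n$.

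For a unit vector $e$, (G1) bounds the multilinear norm of $e^T\partial_Ig$ by $C_0\Upsilon^\ell n^{(1-|I|)/2}$. By (A2),

$$
\|\partial_Ig\|_{\rm op}\le C_0\Upsilon^\ell. \tag{D2}
$$

**Lemma 6.** There is a value $\phi_*=C_1\epsilon$ such that any successful estimator for $F_K$ yields a test with $\mathbb E_{\phi_*}p-\mathbb E_0p\ge1/4$.

*Proof.* We have $F_K(A)=c_1\,g\cdot x_L/n$ for a constant $c_1>0$. Each of the following events has probability at least $0.99$.

- $\|A\|_2\le1$. This follows from Markov's inequality, since $\mathbb E\|x\|^2=Ln$.
- $|g\cdot(\mathbb 1-\phi^2\Sigma)^{1/2}\zeta|\le15\sqrt n$. The second moment of this variable is at most $2n$.
- $\|g\|^2\ge n/4$. Here $\mathbb E\|g\|^2\ge n/2$, while the Gaussian Poincaré inequality and (D2) give $\operatorname{Var}\|g\|\le C$.

On these events, $F_K\le15c_1/\sqrt n$ when $\phi=0$, and $F_K\ge c_1\phi/4-15c_1/\sqrt n$ for general $\phi$. Since $n^{-1/2}\le C\epsilon$, a large enough $C_1$ separates the two ranges by more than $2\epsilon$. Threshold the estimate at the midpoint. The acceptance gap is at least $0.97\cdot\frac23-(\frac13+0.03)>\frac14$. ∎

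**Lemma 7.** If $T\le\gamma n$, then every protocol satisfies

$$
\Big|\frac d{d\phi}\mathbb E_\phi p\Big|\le C+C\sqrt n\Big(\frac T{\gamma n}\Big)^{L/2}\delta .
$$

*Proof.* Let $\tilde p(x)=p(\beta x)$. By (C1), $\|\nabla^j\tilde p\|_F\le C$ for $j\le L$. Write $\nabla_L$ for the gradient in the last block. Differentiating the conditional mean and covariance of $x_L$ gives

$$
\frac d{d\phi}\mathbb E_\phi\tilde p=\mathbb E[g\cdot\nabla_L\tilde p]-\phi\,\mathbb E\langle\Sigma,\nabla_L^2\tilde p\rangle. \tag{D3}
$$

In the first term, integrate by parts once in each $y_i$. The chain rule produces a sum over the partitions $\pi$ of $[\ell]$:

$$
\mathbb E[g\cdot\nabla_L\tilde p]=n^{-\ell/2}\sum_\pi\mathbb E\Big\langle\Big(\bigotimes_{I\in\pi}D_I\otimes\iota_L\Big)G,\ \nabla^{|\pi|+1}\tilde p\Big\rangle .
$$

Here $\iota_i$ is the inclusion of block $i$, and $D_I=\partial_Ix$. Explicitly,

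$$
D_{\{i\}}=\iota_i+\phi\,\iota_L\partial_{\{i\}}g,\qquad D_I=\phi\,\iota_L\partial_Ig\quad(|I|\ge2).
$$

By (D2), every $D_I$ has operator norm at most $C\Upsilon^\ell$. There are three kinds of terms.

*One part.* For $\pi=\{[\ell]\}$, the map $\phi\,\iota_L\partial_{[\ell]}g$ contributes exactly $\phi\,\mathbb E\langle\Sigma,\nabla_L^2\tilde p\rangle$. This cancels the second term of (D3). When $\ell=1$, the summand $\iota_1$ of $D_{\{1\}}$ is left over, and the next case covers it.

*Singletons only.* Apply Proposition 5 at each value of $x$. The term is at most

$$
Cn^{-\ell/2}\beta^L\Big(\frac{nT}\gamma\Big)^{L/2}(\delta+R^{-1/2})\le C\sqrt n\Big(\frac T{\gamma n}\Big)^{L/2}(\delta+R^{-1/2}).
$$

Since $T\le\gamma n$, the part containing $R^{-1/2}$ is at most $C\sqrt{T/(\gamma R)}\le C\sqrt{P/\gamma_0}$.

*All other partitions.* Each has a part $I$ with $2\le|I|\le L-2$. The map $D_I$ has rank at most $n$, so $\|D_I\|_F\le C\Upsilon^\ell\sqrt n$. By (G2), the flattening of $G$ along $I$ has operator norm at most $3n^{(L-2)/2}$. Applying $D_I$ to $G$ thus gives a tensor of Frobenius norm at most $C\Upsilon^\ell n^{\ell/2}$. Each remaining map costs a factor of at most $C\Upsilon^\ell$. With the prefactor $n^{-\ell/2}$, the term is $O(1)$. ∎

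*Proof of the lower bound in Theorem 1.* For $z\le\sqrt N$ we have $T_L\le C\gamma n$, so we may assume $T\le\gamma n$. Integrating Lemma 7 up to $\phi_*$ and using Lemma 6 gives

$$
\frac14\le C\epsilon+C\epsilon\sqrt n\Big(\frac T{\gamma n}\Big)^{L/2}\delta .
$$

For large enough $z$, the first term on the right is at most $1/8$. Hence

$$
z^2\le Cn\Big(\frac T{\gamma n}\Big)^L\min\Big\{1,\ \log(2n)\Big(\frac{\gamma T}n\Big)^k\Big\}.
$$

The first branch of the minimum gives the second term of (2). The second branch gives the third term, divided by $(\log2n)^{1/q}$. Together with (D1), this proves the theorem. ∎

### 3. Total power and conventional protocols

*Proof of Theorem 2.* The upper bound in (a) is Theorem 1 at $L=2$.

For the lower bounds, let $F(A)=A_1^{L-2}\|A\|_2^2$, whose tensor has norm at most one. Compare the signal $A_0=e_1/2$ with $A=A_0+\sqrt{\theta/d}\,\zeta$, where $\zeta$ is standard Gaussian in $\mathbb R^d$ and $\theta=2^{L+1}\epsilon$.

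The fluctuation of $A_1$ is of order $\sqrt{\theta/d}\le C\epsilon N^{-1/4}$, while $\|A-A_0\|^2$ concentrates at $\theta$. So with probability at least $0.99$, we have $\|A\|_2\le1$ and $F(A)-F(A_0)>2\epsilon$.

A successful estimator thus yields a test with $\mathbb Ep(A)-p(A_0)\ge1/4$. By the heat equation, this difference is at most $\frac\theta{2d}\sup|\Delta p|$, where $\Delta$ is the Laplacian. Therefore

$$
\sup_A|\Delta p(A)|\ge cNz. \tag{D4}
$$

*(a) Arbitrary protocols.* By (C1),

$$
\Delta p=\frac P{2\gamma}\,\mathbb E\Big[\mathsf Q\Big(\sum_r(\|u_r\|^2-d)+2\sum_{r<r'}u_r\cdot u_{r'}\Big)\Big].
$$

The first sum has $L^2$ norm $\sqrt{2Rd}$. Write $u_r=a_r+a_r^\dagger$. The second sum then equals $\mathcal R+\mathcal R^\dagger$, where $\mathcal R=\sum_{r<r'}u_{r'}\cdot a_r$. Lemma 3(b,c) and Cauchy–Schwarz give

$$
\|\mathcal R\Psi\|^2=\sum_{r',\mu}\Big\|\sum_{r<r'}a_{r,\mu}\Psi\Big\|^2\le R^2\,\frac{\gamma T}4 .
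$$

Hence $|\Delta p|\le\sqrt{T^3/\gamma}+\sqrt{NPT}/\gamma$. With (D4), this gives $T\ge c(Nz)^{2/3}$.

*(b) Conventional protocols.* Condition on the outcomes before shot $r$. Let the shot have interval $I_r$, length $\tau_r$, outcome distribution $p_r$, score $s_r=\nabla\log p_r$ and Fisher matrix $\mathcal F_r$. We use three bounds:

$$
\mathcal F_r\preceq\frac1\gamma\int_{I_r}ff^T,\qquad\operatorname{tr}\mathcal F_r\le C\tau_r,\qquad\sum_y|\Delta p_r(y)|\le C\tau_r\log2N. \tag{D5}
$$

The first is data processing, because the outcome is a randomized function of the field plus white noise on $I_r$.

For the other two, note that the final state is the noiseless state with weight $e^{-\gamma\tau_r}$ and the maximally mixed state otherwise.

Without noise, $A_\mu$ is generated by $\frac12\int f_\mu(t)\,\mathbf n(t)\cdot\boldsymbol\sigma\,dt$, for unit vectors $\mathbf n(t)$. As in Ref. [1], the Fisher trace is therefore at most

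$$
\sum_\mu\Big\|\int_{I_r}f_\mu\mathbf n\,dt\Big\|^2\le\frac{\tau_r(\tau_r+P)}2 .
$$

By convexity, noise multiplies this bound by $e^{-\gamma\tau_r}$. That proves the second inequality.

The second-order Dyson term bounds the trace norm of the Laplacian of the state by $e^{-\gamma\tau_r}\iint_{I_r^2}|f(t)\cdot f(s)|\,ds\,dt$. The kernel $f(t)\cdot f(s)=\sum_j\cos\omega_j(t-s)$ is a Dirichlet kernel minus a constant, so its $L^1$ norm over one period is $O(\log 2N)$. That proves the third inequality.

Now put $s_{<r}=\sum_{r'<r}s_{r'}$. Differentiating the probability of the full record gives

$$
|\Delta p|\le\mathbb E\sum_r\sum_y|\Delta p_r(y)|+2\,\mathbb E\Big|\sum_rs_r\cdot s_{<r}\Big| .
$$

By (D5), the first term is at most $CT\log2N$.

For the second, let $s(t)$ be the sum of the scores of the shots completed by time $t$, and let $\bar{\mathcal F}=\mathbb E\sum_r\mathcal F_r$. The scores are martingale differences, and each interval is chosen before its shot. So $\mathbb E\,s(t)s(t)^T\preceq\bar{\mathcal F}$. By (D5) and (A1),

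$$
\mathbb E\Big(\sum_rs_r\cdot s_{<r}\Big)^2=\mathbb E\sum_rs_{<r}^T\mathcal F_rs_{<r}\le\frac1\gamma\int_0^T\mathbb E\big(f(t)\cdot s(t)\big)^2dt\le\frac T{2\gamma}\operatorname{tr}\bar{\mathcal F}\le CT^2 .
$$

Thus $|\Delta p|\le CT\log2N$, and (D4) gives (b). ∎

## Appendix E: Deferred proof of Lemma 4

We first prove a concentration bound. It combines the pairing estimate of Buchholz [19] with the method of Ahlswede and Winter [20].

**Lemma 8.** Let $E_\alpha$ be finitely many operators on a domain of dimension $D$. Suppose that $\|\sum E_\alpha^\dagger E_\alpha\|\le\sigma^2$ and $\|\sum E_\alpha E_\alpha^\dagger\|\le\bar\sigma^2$, where $\sigma\le\bar\sigma$. Let $H_1,\dots,H_Q$ be independent copies of $H=\sum_\alpha g_\alpha E_\alpha$, with independent standard Gaussian $g_\alpha$. Then

$$
\Pr\Big[\Big\|\sum_\mu H_\mu^\dagger H_\mu\Big\|>4Q\sigma^2+4\bar\sigma^2t\Big]\le De^{-t}.
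$$

*Proof.* By Wick's formula, $\mathbb E(H^\dagger H)^j$ is a sum over $(2j-1)!!$ pairings. Read one pairing from right to left, keeping each open summation index in an auxiliary register.

Opening an index applies a block column $\sum_\alpha|\alpha\rangle\otimes E_\alpha$ or $\sum_\alpha|\alpha\rangle\otimes E_\alpha^\dagger$. Closing an index applies the adjoint of one of these columns. Every such operator has norm at most $\bar\sigma$. The rightmost is $\sum_\alpha|\alpha\rangle\otimes E_\alpha$ and the leftmost is its adjoint, and these two have norm at most $\sigma$. So each pairing has norm at most $\sigma^2\bar\sigma^{2j-2}$.

Since $(2j-1)!!\le2^jj!$, summing the exponential series gives

$$
\big\|\mathbb E\,e^{H^\dagger H/(4\bar\sigma^2)}\big\|\le1+\sigma^2/\bar\sigma^2 .
$$

Repeated use of the Golden–Thompson inequality yields

$$
\mathbb E\operatorname{tr}\exp\Big(\frac1{4\bar\sigma^2}\sum_\mu H_\mu^\dagger H_\mu\Big)\le De^{Q\sigma^2/\bar\sigma^2}.
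$$

Markov's inequality completes the proof. ∎

*Proof of Lemma 4.* Properties (G1) and (G2) are standard [21]. The multilinear norm is bounded by a union bound over a $1/(2L)$-net in each slot. The squared Frobenius norm is a $\chi^2$ variable with $n^L$ degrees of freedom. An $n_1\times n_2$ Gaussian matrix has norm at most $\sqrt{n_1}+\sqrt{n_2}+t$, except with probability $e^{-t^2/2}$.

For (G3), fix $R$, $r$, an ordering of the slots, and a pattern. Let $I_-$ and $I_+$ be the positions of its annihilators and creators. Then $|I_-|=k$, $|I_+|=j\le k-1$ and $m=k+j$.

Let $\hat n_{i,\alpha}=\sum_{r'}a_{i,r',\alpha}^\dagger a_{i,r',\alpha}$. The operator $E_\alpha$ of (C2) maps distinct joint eigenspaces of these number operators into distinct joint eigenspaces. On one eigenspace, take a matrix element, move the creators onto the bra, and apply Cauchy–Schwarz to the at most $R^m$ terms. This gives

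$$
E_\alpha^\dagger E_\alpha\preceq R^m\prod_{i\in I_-}\hat n_{i,\alpha_i}\prod_{i\in I_+}(\hat n_{i,\alpha_i}+1).
$$

The same bound holds for $E_\alpha E_\alpha^\dagger$, with $I_-$ and $I_+$ exchanged.

Restrict to the sector $\hat n=s\ge1$, whose dimension is at most $(LnR)^s$. Each $E_\alpha$ maps it to a sector with fewer than $s$ excitations. Summing the last two bounds over $\alpha$ shows that Lemma 8 applies with

$$
\sigma^2=R^ms^k(n+s)^j,\qquad\bar\sigma^2=R^ms^j(n+s)^k,\qquad Q=n^{L-k-j}.
$$

Choose $t=s\log(LnR)+4s\log(2nR)$. Except with probability $(2nR)^{-4s}$, the left side of (G3) has norm on this sector at most

$$
4R^m\big[n^{L-k-j}s^k(n+s)^j+t\,s^j(n+s)^k\big]\le C_0R^m\log(2nR)\,s^k(n+s)^{L-k}.
$$

The last inequality uses $j+1\le k\le L-k$.

Both sides of (G3) preserve $\hat n$ and vanish on the vacuum, so these sector bounds imply the operator inequality. The failure probabilities, summed over $s\ge1$, $R\ge1$, $r\le R$, patterns and orderings, total $O(n^{-4})$. ∎
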